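# The critical exponent for detecting null eigenvalues of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix is singular whether or not the population covariance matrix is. This paper determines, up to a factor $p^{o(1)}$, how many null population eigenvalues can go unnoticed. The data are Gaussian, $p/n\to c>1$, and the non-null population eigenvalues lie in a known interval $[a,b]\subset(0,\infty)$. Near any limiting spectral distribution $H$ on $[a,b]$, the detection boundary is $p^{\omega}$. The exponent $\omega\in(0,1)$ is the probability that a planar Brownian motion started at the origin reaches $[a,b]$ before leaving an explicit region determined by $c$ and $H$. The same region gives the local minimax exponent for estimating $\mathsf{Tr}\,g(\Sigma)$ for every real-analytic $g$; for general $g$, the lower bound holds along a subsequence. In particular, the optimal shrinkage of the null sample eigenvalues under Stein's loss can be learned at the rate $p^{-(1-\omega)+o(1)}$, and no faster.

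**Keywords:** Detection boundary; harmonic measure; large-dimensional asymptotics; rank estimation; Stein's loss

## 1. Introduction

A sample of $n$ observations spans at most $n$ directions. Once the number of variables $p$ exceeds $n$, it is no longer obvious that the data can answer the most basic question about a covariance matrix: is it invertible?

Ledoit and Wolf (2022, Section 5) meet this question when extending quadratic shrinkage to the singular case. They point out that the rank of the sample covariance matrix does not react to the first $p-n$ null population eigenvalues, and they describe an "avalanche effect" in which all of these are revealed at once when one more is added. They therefore advise against loss functions, such as Stein's loss, that involve the inverse population covariance matrix.

If non-null eigenvalues may be arbitrarily small, this picture is right. But the shrinkage literature assumes that they stay in a compact interval away from zero. We show that, under this assumption, the avalanche is replaced by a power law. For each concentration $c>1$ and each limiting spectral distribution $H$, there is an exponent $\omega\in(0,1)$ with two properties. No test can detect $p^{\omega-\varepsilon}$ null eigenvalues, and an explicit estimator counts the null eigenvalues to within $p^{\omega+\varepsilon}$.

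The exponent has a geometric meaning. The sample measures the resolvent trace $\mathsf{Tr}(u-\Sigma)^{-1}$ with bounded error for $u$ outside a region of the complex plane, which we call the *blind zone*. Quadratic shrinkage only needs information from the boundary of this zone. The rank is a residue at the origin, which lies inside the zone when $c>1$. It must be reached by analytic continuation, and $\omega$ is the price of doing so. The same reasoning gives the exponent for every analytic linear functional of the population spectrum.

Earlier work covers the two ends of this problem. Consistent spectrum estimation (El Karoui, 2008; Ledoit and Wolf, 2015; Kong and Valiant, 2017) detects changes in a positive fraction of the eigenvalues. For a bounded number of changed eigenvalues, Onatski, Moreira and Hallin (2013) analyze the likelihood ratio at the identity matrix, and Dobriban (2017) finds the best linear spectral statistic at a general known spectrum. Mestre (2008) estimates functionals by contour integration when the relevant clusters are separated. Cai, Liang and Zhou (2015) study optimal estimation of the log-determinant and show that its error cannot tend to zero when $p>n$. None of these results identifies the exponents found here.

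Our upper bounds combine Mestre's contour integral with Chebyshev-type approximation, which Wu and Yang (2019) use to estimate the support size of a discrete distribution. The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and Polyanskiy, Suresh and Wu (2017) exploit related complex-analytic bounds in population recovery.

The main difficulty is the lower bound, which must show that *no* statistic sees inside the blind zone, at a general spectrum where the likelihood is intractable. We couple two samples in their own eigenbases and show that repeated resampling removes almost all of their difference. The coupling is inspired by Bourgade, Erdős, Yau and Yin (2016), and the use of two resolvents to control eigenvector overlaps by Cipolloni, Erdős and Schröder (2021).

Section 2 defines the blind zone and the exponent. Section 3 treats null eigenvalues, and Section 4 other functionals and Stein's loss. Section 5 states the inequality behind the lower bounds, and Section 6 concludes. All proofs are in the appendices.

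## 2. General setup

### 2.1. Large-dimensional asymptotics

**Assumption 2.1 (Dimension).** The dimension $p:=p(n)$ satisfies $p/n\to c\in(1,\infty)$.

**Assumption 2.2 (Data Generating Process).** The rows of the observed $n\times p$ matrix $Y_n$ are independent $N(0,\Sigma_n)$ vectors. The eigenvalues of $\Sigma_n$ lie in $\{0\}\cup J$, where $J:=[a,b]$ is known and $0<a<b$.

Both assumptions hold throughout. Let $k(\Sigma_n)$ be the number of null eigenvalues, and $H_n$ the empirical distribution function (e.d.f.) of all the eigenvalues. The eigenvectors are unrestricted. The sample covariance matrix $S_n:=Y_n'Y_n/n$ has the same non-null eigenvalues as $K_n:=Y_nY_n'/n$.

**Definition 2.1 (Parameter Space).** For a law $H$ on $J$ and $\rho>0$, let $\mathcal P_n(H,\rho)$ be the set of matrices in Assumption 2.2 for which $H_n$ is within Lévy distance $\rho$ of $H$. Let $\mathcal P_n^+(H,\rho)$ be the subset of invertible matrices.

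No regularity is imposed on $H$. It may have atoms and gaps.

### 2.2. The blind zone

For $u\in\mathbb C$, define
$$\gamma_{c,H}(u):=c\int\frac{t^2}{|u-t|^2}\,dH(t),\qquad \psi_{c,H}(u):=u+cu\int\frac{t}{u-t}\,dH(t).$$
The first function may be infinite; the second is used off $\mathsf{Supp}(H)$. They are linked by
$$\operatorname{Im}\psi_{c,H}(u)=\big(1-\gamma_{c,H}(u)\big)\operatorname{Im}u. \tag{2.1}$$

**Definition 2.2 (Blind Zone).** The blind zone is $\mathcal B_{c,H}:=\{u\in\mathbb C:\gamma_{c,H}(u)>1\}$.

This set is open and bounded. It contains $[0,a]$, because $\gamma_{c,H}\ge c>1$ there. To explain the name, consider the observable function
$$\widehat u(z):=-\Big[\tfrac1n\mathsf{Tr}(K_n-z)^{-1}\Big]^{-1}.$$
The Marčenko–Pastur equation says that $\psi_{c,H}(\widehat u(z))\approx z$. By (2.1), this reveals $\psi_{c,H}$ only at points outside $\mathcal B_{c,H}$.

**Remark 2.1.** In the singular case, the quadratic-inverse shrinkage formula of Ledoit and Wolf (2022) with bandwidth $h_n$ maps a non-null sample eigenvalue $\lambda$ to $|\widehat u(\lambda+ih_n\lambda)|^2/\lambda$. It is thus built from the same observable function.

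### 2.3. The critical exponent

**Definition 2.3 (Critical Exponent).** For $u\notin J$, let $h(u)$ be the probability that a planar Brownian motion started at $u$ hits $J$ before it hits the complement of $\mathcal B_{c,H}$. Set $h:=1$ on $J$. The critical exponent is
$$\omega:=\omega(c,H):=h(0)\in(0,1).$$

Equivalently, $\omega$ is the harmonic measure of $J$ in $\mathcal B_{c,H}\setminus J$, seen from the origin.

## 3. Null population eigenvalues

### 3.1. Detection boundary

The smallest total error probability for testing invertibility against at least $k$ null eigenvalues is
$$\mathcal R_n(k;H,\rho):=\inf_\phi\Big\{\sup_{k(\Sigma_n)=0}\mathbb E\phi+\sup_{k(\Sigma_n)\ge k}\mathbb E(1-\phi)\Big\}.$$
The infimum is over all tests, and both suprema are within $\mathcal P_n(H,\rho)$.

**Theorem 3.1.** *Let $H$ be any law on $J$, and let $\alpha\in(0,1)$.*

*(a) If $\alpha<\omega$, then $\mathcal R_n(p^\alpha;H,\rho)\to1$ for every $\rho>0$.*

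*(b) If $\alpha>\omega$, then there are $\rho>0$ and an estimator $\widehat k_n$ such that*
$$\sup_{\mathcal P_n(H,\rho)}\mathbb P\big(|\widehat k_n-k(\Sigma_n)|\ge p^\alpha/2\big)\to0.$$
*In particular, $\mathcal R_n(p^\alpha;H,\rho)\to0$.*

*(c) For every $\varepsilon>0$, there is an estimator depending only on $(c,a,b,\varepsilon)$ with the following property. Whenever $H_n$ converges to a law $H$ on $J$, its error is at most $p^{\omega(c,H)+\varepsilon}$ with probability tending to one.*

### 3.2. Worst case

Taking $\rho=1$ removes all knowledge of $H$. The exponent is then a ratio of elliptic integrals.

**Corollary 3.1.** *Let $r_*:=(1-a/b)/\sqrt c$ and*
$$\omega_*:=\int_{1/\sqrt c}^1\frac{dx}{\sqrt{x(x-r_*)(1-r_*x)}}\Bigg/\int_{r_*}^1\frac{dx}{\sqrt{x(x-r_*)(1-r_*x)}}.$$
*Over all matrices in Assumption 2.2, the total error probability against $p^\alpha$ null eigenvalues tends to one if $\alpha<\omega_*$, and to zero if $\alpha>\omega_*$.*

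For $c=2$, the exponent is about $0.22$ when $b/a=2$, and about $0.56$ when $b/a=10$. It tends to zero as $c\downarrow1$. It tends to one as $a\downarrow0$, in agreement with the avalanche picture.

### 3.3. *Bona fide* estimator

Let $\widehat H_n$ be any weakly consistent estimator of the population spectral distribution that is supported on $[0,b]$, for example that of Kong and Valiant (2017). Let $\Gamma$ be a smooth Jordan curve around $[0,b]$, symmetric about the real axis. Let $\Omega$ be an open set containing $\Gamma$ and its interior. For $f$ analytic on $\Omega$, define
$$\widehat L_n(f):=\frac1{2\pi i}\oint_{\psi_{c,\widehat H_n}(\Gamma)}f\big(\widehat u(z)\big)\Big(p-n+\frac{nz}{\widehat u(z)}\Big)\frac{\widehat u\,'(z)}{\widehat u(z)}\,dz,$$
with value zero if the integral is undefined. Write $\|f\|_\Omega:=\sup_\Omega|f|$.

**Proposition 3.1.** *Suppose that $H_n\to H$, where $H$ may have an atom at zero, and that $\gamma_{c,H}<1$ on $\Gamma$. Then*
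$$\sup_{\|f\|_\Omega\le1}\big|\widehat L_n(f)-\mathsf{Tr}f(\Sigma_n)\big|=O_P(1).$$

To count null eigenvalues, take $\Omega$ slightly larger than $\mathcal B_{c,H}\cup J$. Let $\zeta$ map $\Omega\setminus J$ conformally onto an annulus $1<|\zeta|<R$, sending $J$ to the unit circle and real points to real points. The estimator is
$$\widehat k_n:=\widehat L_n\!\left(\frac{\zeta^N+\zeta^{-N}}{\zeta(0)^N+\zeta(0)^{-N}}\right),\qquad N:=\Big\lceil\frac{\log p}{\log R}\Big\rceil. \tag{3.1}$$
The function inside equals one at the origin and is small on $J$. The degree $N$ balances the resulting bias against the noise in Proposition 3.1.

## 4. Other functionals of the population spectrum

### 4.1. Analytic functionals

**Definition 4.1 (Exponent of a Function).** For $g$ real-analytic on $J$, let $\omega(g)$ be the infimum of all $\alpha\in(0,1)$ such that $g$ extends analytically to a neighborhood of $\{h\ge\alpha\}$.

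Informally, $\omega(g)$ is the largest value of $h$ at a singularity of $g$.

**Theorem 4.1.** *Let $H$ be any law on $J$, let $g$ be real-analytic on $J$, and for $\alpha\in(0,1)$ set*
$$e_n(\alpha,\rho):=\inf_{\widehat\theta}\ \sup_{\mathcal P_n^+(H,\rho)}\mathbb P\big(|\widehat\theta-\mathsf{Tr}\,g(\Sigma_n)|>p^\alpha\big).$$

*(a) If $\alpha<\omega(g)$, then $\limsup e_n(\alpha,\rho)\ge1/2$ for every $\rho>0$.*

*(b) If $\alpha>\omega(g)$, then $e_n(\alpha,\rho)\to0$ for some $\rho>0$.*

*(c) If $g(t)=\log t$, or $g(t)=t^\beta$ with $\beta\notin\{0,1,2,\dots\}$, then $\omega(g)=\omega$, and (a) holds with $\liminf$.*

Thus the rank, the Gaussian entropy and the trace of the precision matrix all have the same exponent.

### 4.2. Stein's loss in the singular case

Stein's loss is $p^{-1}[\mathsf{Tr}(\Sigma_n^{-1}\widetilde\Sigma_n)-\log\det(\Sigma_n^{-1}\widetilde\Sigma_n)]-1$. A shrinkage estimator assigns a common value $\widetilde d_0>0$ to the null space of $S_n$. If $P_0$ is the projector onto that space, the best value is
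$$\overline d_0:=\frac{p-n}{\mathsf{Tr}(P_0\Sigma_n^{-1})}.$$
Using $\widetilde d_0$ instead adds $(1-n/p)(x-1-\log x)$ to the loss, where $x:=\widetilde d_0/\overline d_0$. We call this the *null-space excess*.

**Corollary 4.1.** *Uniformly over invertible $\Sigma_n$ in Assumption 2.2,*
$$\frac1{\overline d_0}=\frac{\mathsf{Tr}\,\Sigma_n^{-1}}{p-n}-\frac{\mathsf{Tr}\,K_n^{-1}}{n}+O_P(1/p). \tag{4.1}$$
*If $\omega<\alpha<1$, then for some $\rho>0$ there is an estimator whose null-space excess is at most $p^{-2(1-\alpha)}$ with probability tending to one, uniformly over $\mathcal P_n^+(H,\rho)$. If $0<\alpha<\omega$ and $\rho>0$, then every estimator exceeds this bound with probability at least $1/2-o(1)$ at some matrix in $\mathcal P_n^+(H,\rho)$.*

The null-space part of Stein's loss can therefore be optimized at a polynomial rate when $p>n$, and $\omega$ says exactly how slow that rate is.

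## 5. Indistinguishable spectra

For a nonnegative diagonal $p\times p$ matrix $T$, define a prior as follows. Fix integers $L\ge1$ and $M\ge2$, and put $m:=Mp$. Let $W_1,\dots,W_L$ be independent sample covariance matrices of $m$ observations from $N(0,I_p)$, and let $O$ be an independent Haar orthogonal matrix. Set
$$\Theta:=T^{1/2}W_1^{1/2}\cdots W_L^{1/2}O,\qquad \Sigma_n:=\Theta'\Theta. \tag{5.1}$$
Let $Q_T$ be the resulting marginal law of $Y_n$.

The matrix $\Sigma_n$ has the same rank as $T$. For fixed $L$ and large $M$, its ordered eigenvalues agree with those of $T$ up to factors as close to one as desired, with probability tending to one.

**Theorem 5.1.** *For every $\varepsilon>0$ there is an integer $L$ with the following property. Let $H'$ be a law with compact support in $(0,\infty)$, and let $\mathcal K\subset[0,\infty)$ be compact with $\mathsf{Supp}(H')\subset\mathcal K\subset\mathcal B_{c,H'}$. Let $T(s)=\mathsf{Diag}(\tau_j(s))$, $0\le s\le s_n$, be piecewise $C^1$ paths with positive entries in $\mathcal K$, whose e.d.f. converges to $H'$ uniformly in $s$. Define*
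$$v(s):=\sup\Big\{\Big|\sum_j\frac{\dot\tau_j}{u-\tau_j}\Big|\ :\ \frac1n\sum_j\frac{\tau_j^2}{|u-\tau_j|^2}\le1\Big\}.$$
*Then, for every fixed $M$ and all large $n$,*
$$\mathsf{TV}\big(Q_{T(0)},Q_{T(s_n)}\big)\le n^\varepsilon\int_0^{s_n}\Big(v(s)+\frac{\|\dot TT^{-1}\|_F}{\sqrt n}\Big)\,ds.$$

The first term is the motion visible from outside the blind zone. The second is so small that all $p$ eigenvalues may travel a distance $n^{-2\varepsilon}$ at negligible cost.

## 6. Conclusion

For Gaussian data with more variables than observations and a known range for the non-null eigenvalues, one harmonic function governs how well the rank and the analytic linear functionals of the spectrum can be estimated. Its value at the origin determines how many null eigenvalues can hide, and what Stein's loss costs in the singular case.

The results identify exponents. They leave open the sub-polynomial factors, the extension of the upper bounds to non-normal data, and the finite-sample tuning of (3.1).

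## Appendix A. Resolvent estimates

In this appendix, $S$ is the sample covariance matrix of $m$ observations $y_k$ from $N(0,\Lambda)$. Here $\Lambda=\mathsf{Diag}(\lambda_j)$ is a bounded nonnegative $q\times q$ matrix, and $m$ and $q$ are of order $n$. Let $K$ be the corresponding $m\times m$ Gram matrix divided by $m$. Define $\gamma_\Lambda$ and $\psi_\Lambda$ as in Section 2.2, with $c\,dH$ replaced by $m^{-1}\sum_j\delta_{\lambda_j}$.

We use three published facts. In the first two, $q/m\to c'$ and the e.d.f. of $\Lambda$ converges to $F$.

- **(F1)** The e.d.f. of $K$ converges to a law $\underline F$. Its Stieltjes transform at $z\in\mathbb C^+$ is $-1/u$, where $u$ is the unique solution of $\psi_{c',F}(u)=z$ in $\mathbb C^+$ (Silverstein, 1995).
- **(F2)** A real $x$ lies outside $\mathsf{Supp}(\underline F)$ if and only if $x=\psi_{c',F}(u)$ for a real $u\notin\mathsf{Supp}(F)\cup\{0\}$ with $\gamma_{c',F}(u)<1$ (Silverstein and Choi, 1995). If also $x>0$ and the spectrum of $\Lambda$ stays away from $u$, then the same criterion holds for $\psi_\Lambda$ near $u$. By Bai and Silverstein (1998, Theorem 1.1), a neighborhood of $x$ is then free of sample eigenvalues with probability tending to one.
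- **(F3)** The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

We also use repeatedly that $\gamma_{c,F}(u)$ is jointly lower semicontinuous in $(c,F,u)$.

Let $z$ be bounded with $\operatorname{Im}z\ge\eta$, where $\eta\in(0,1]$. Put
$$G:=(S-z)^{-1},\qquad \xi:=\mathsf{Tr}(\Lambda G)/m,\qquad u:=u(z):=z(1+\mathbb E\xi).$$
Since $zG=SG-I$, we have $\operatorname{Im}u\ge\operatorname{Im}z$. The notation $O_\eta(x)$ means a quantity bounded by $C\eta^{-C_0}x$, where the exponent $C_0$ is absolute.

**Lemma A.1.** *For diagonal $A$ and real diagonal $D=\mathsf{Diag}(d_j)$,*
$$\big\|\mathsf{Tr}(ASG)-\mathsf{Tr}\,A\Lambda(\Lambda-u)^{-1}\big\|_{L^2}=O_\eta\big(\|A\|_F/\sqrt n\big), \tag{A.1}$$
$$z=\psi_\Lambda(u)+O_\eta(1/n), \tag{A.2}$$
$$\mathbb E\,\mathsf{Tr}(GD\overline GD)=\Big|\frac uz\Big|^2\sum_j\frac{d_j^2}{|\lambda_j-u|^2}+O_\eta\Big(\frac{\|D\|_F\,(\|D\|_F+|w(u)|)}{\sqrt n}\Big), \tag{A.3}$$
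*where $w(u):=\sum_jd_j\lambda_j/(\lambda_j-u)$.*

**Proof.** The Gaussian Poincaré inequality gives $\operatorname{Var}\mathsf{Tr}(AG)\le C\eta^{-4}\|A\|_F^2/n$. In particular, $\operatorname{Var}\xi=O_\eta(n^{-2})$.

The derivative of $G$ in the $j$th coordinate of $y_k$ is $-G(e_jy_k'+y_ke_j')G/m$. Gaussian integration by parts therefore gives
$$\mathbb E\big[(1+\xi)\mathsf{Tr}(SGA)\big]=\mathbb E\,\mathsf{Tr}(GA\Lambda)-m^{-1}\mathbb E\,\mathsf{Tr}(SG\Lambda GA).$$
Both the last term and the cost of replacing $\xi$ by its mean are $O_\eta(\|A\|_F/\sqrt n)$. Substitute $SG=I+zG$ and replace $A$ by $A(\Lambda-u)^{-1}$ to get
$$\mathbb E\,\mathsf{Tr}(AG)=(u/z)\,\mathsf{Tr}\,A(\Lambda-u)^{-1}+O_\eta(\|A\|_F/\sqrt n). \tag{A.4}$$
With the variance bound, this proves (A.1). Taking $A=\Lambda/m$ proves (A.2).

Now apply the same integration by parts to $\mathsf{Tr}(SGD\overline GA)$. Differentiating $\overline G$ produces one new product of traces, namely $\theta\,\mathsf{Tr}(S\overline GA)$, where
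$$\theta:=\mathsf{Tr}(\Lambda GD\overline G)/m=O_\eta(\|D\|_F/\sqrt n).$$
The two single-trace terms carry a factor $1/m$. They and the two covariances are $O_\eta(\|D\|_F\|A\|_F/n)$. Hence
$$\mathbb E\,\mathsf{Tr}\big(GD\overline GA(\Lambda-u)\big)=\frac uz\,\mathbb E\,\mathsf{Tr}(\overline GAD)+\mathbb E\theta\;\mathbb E\,\mathsf{Tr}(S\overline GA)+O_\eta\Big(\frac{\|D\|_F\|A\|_F}n\Big).$$
Take $A=D(\Lambda-u)^{-1}$. Evaluate the first term by (A.4), using $\|D^2\|_F\le\|D\|_F^2$. By (A.1),
$$\mathbb E\,\mathsf{Tr}(S\overline GA)=\operatorname{Im}w(u)/\operatorname{Im}u+O_\eta(\|D\|_F/\sqrt n).$$
This proves (A.3). □

Define $\widehat u(z):=-m/\mathsf{Tr}(K-z)^{-1}$, so that
$$\mathsf{Tr}(SG)=m-mz/\widehat u(z). \tag{A.5}$$

**Lemma A.2.** *Let $V\subset\mathbb C$ be bounded and open. Let $\mathcal G$ be an event on which $V$ contains no non-null eigenvalue of $S$, and on which $\widehat u(V)$ is uniformly bounded and uniformly separated from the spectrum of $\Lambda$. For $D$ diagonal with bounded entries, put*
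$$\Delta_D(z):=\mathsf{Tr}(DSG)-\sum_j\frac{d_j\lambda_j}{\lambda_j-\widehat u(z)}.$$
*Then $\mathbb E[1_{\mathcal G}\sup_{V_0}|\Delta_D|]=O(1)$ for every compact $V_0\subset V$.*

**Proof.** Let $z\in V$ be non-real, and take $\eta:=\min(1,|\operatorname{Im}z|)$. Combining (A.5), (A.1) with $A=I$, and (A.2) gives $\|1/\widehat u-1/u\|_{L^2}=O_\eta(1/n)$. Applying (A.1) with $A=D$ then gives $\mathbb E[1_{\mathcal G}|\Delta_D(z)|]\le C\eta^{-C_0}$, with $C_0$ an integer.

On $\mathcal G$, the function $\Delta_D$ is analytic in $V$. Cauchy's formula therefore proves the claim near non-real points. Near a real point $x$, apply Cauchy's formula on a small circle $|z-x|=r$ to
$$\Delta_D(z)\big((z-x)^2-r^2\big)^{C_0}.$$
On that circle the extra factor has modulus $(2r|\operatorname{Im}z|)^{C_0}$, which cancels the singularity of the bound. □

## Appendix B. Slit domains

Call a set *vertically convex* if, together with $x+iy$, it contains $x+iy'$ for all $|y'|\le|y|$. Blind zones have this property.

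A *slit domain* $(\Omega,J')$ consists of a bounded, connected, vertically convex open set $\Omega$ and a compact interval $J'\subset\Omega$. Then $\Omega\setminus J'$ is doubly connected. It has a conformal map $\zeta$ onto an annulus $1<|\zeta|<R$ that commutes with conjugation and sends $J'$ to the unit circle. The probability of hitting $J'$ before leaving $\Omega$ is
$$h_\Omega=1-\log|\zeta|/\log R.$$
Extended by one on $J'$ and by zero off $\Omega$, this function is continuous. We record three properties.

First, the two real segments of $\Omega\setminus J'$ map to radii. So $h_\Omega$ increases along the real line towards $J'$.

Second, the sets $\{h_\Omega>\alpha\}$ are vertically convex. Indeed, for $y_0>0$, the function $h_\Omega$ is harmonic on $\Omega\cap\{\operatorname{Im}u>y_0\}$. Its reflection in the line $\operatorname{Im}u=y_0$ is superharmonic there and dominates it on the boundary, hence throughout.

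Third, the two sides of $J'$ map to reciprocal points, so $\zeta^j+\zeta^{-j}$ is analytic on all of $\Omega$. Any $f$ analytic near $J'$ has a Laurent expansion
$$f=f_0+\sum_{j\ge1}f_j(\zeta^j+\zeta^{-j}),\qquad f_j=\frac1{2\pi}\int_0^{2\pi}f\big(\zeta^{-1}(e^{i\vartheta})\big)\cos j\vartheta\,d\vartheta=:\int f\,d\nu_j. \tag{B.1}$$
Here $\nu_j$ is a real measure on $J'$ of total variation at most one. If $f$ is analytic on $\Omega$, then $|f_j|\le R^{-j}\|f\|_\Omega$.

**Lemma B.1.** *(a) Let $\Omega_\delta$ be the open $\delta$-neighborhood of $\mathcal B_{c,H}\cup J$, with slit $J$. Then $h_{\Omega_\delta}\downarrow h$ as $\delta\downarrow0$.*

*(b) Let $\mathcal C\subset\{h>\alpha\}\setminus J$ be compact. There exist an interval $J'=[a',b']\subset(a,b)$, a law $H'$ on $J'$ arbitrarily close to $H$ with density bounded below, and a slit domain $(\Omega,J')$, such that*
$$[0,b']\subset\Omega,\qquad\overline\Omega\subset\mathcal B_{c,H'},\qquad h_\Omega>\alpha\ \text{ on }\mathcal C.$$

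*(c) The map $H\mapsto\omega(c,H)$ is lower semicontinuous.*

**Proof.** (a) Off $J$, the gradient of $\gamma_{c,H}$ does not vanish: the vertical derivative is nonzero off the real line, and the horizontal derivative is nonzero on it. In particular, $(\mathcal B_{c,H}\cup J)\cap\mathbb R$ is an interval, so $(\Omega_\delta,J)$ is a slit domain.

A Brownian path that leaves $\mathcal B_{c,H}$ at a point outside $J$ immediately enters $\{\gamma_{c,H}<1\}$. It therefore leaves $\Omega_\delta$ before hitting $J$, once $\delta$ is small. Exits through $J$ have probability zero, because each component of $\mathcal B_{c,H}$ has only two real boundary points.

(b) Take intervals $J_j\uparrow(a,b)$ and laws $H_j\to H$ on $J_j$ with densities bounded below. Put $\Omega_j:=\{\gamma_{c,H_j}>1+1/j\}$. Since $\gamma_{c,H_j}=\infty$ on $J_j$, these are slit domains with the two required inclusions for large $j$.

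Let $u_j\to u\notin J$. Almost every path from $u$ that hits $J$ inside $\mathcal B_{c,H}$ does so at an interior point of $J$, and crosses the real line immediately afterwards. Up to that crossing, it is a compact subset of $\mathcal B_{c,H}$. By lower semicontinuity of $\gamma$, its translate by $u_j-u$ hits $J_j$ before leaving $\Omega_j$, for large $j$. Fatou's lemma gives $\liminf h_{\Omega_j}(u_j)\ge h(u)$, and compactness proves (b).

(c) Apply the same path argument to $\mathcal B_{c,H_j}$ and $J$, for arbitrary $H_j\to H$. □

## Appendix C. Upper bounds

**Proof of Proposition 3.1.** Write $\psi:=\psi_{c,H}$ and $\gamma:=\gamma_{c,H}$. By the Cauchy–Schwarz inequality,
$$|\psi(u)-\psi(u')|\ge\big(1-\sqrt{\gamma(u)\gamma(u')}\big)\,|u-u'|.$$
So $\psi$ is conformal near $\Gamma$.

With probability tending to one, a neighborhood of $\psi(\Gamma)$ contains no eigenvalue of $K_n$. By (2.1), only the points $x=\psi(u)$ with $u$ real need checking. The case $x<0$ is trivial, and the case $x>0$ follows from (F2). If $x=0$, then $u<0$ and $c\int t/(t+|u|)\,dH=1$. This forces $\lim\operatorname{rank}(\Sigma_n)/n>1$, and (F3) bounds $K_n$ away from singularity.

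By (F1) and Vitali's theorem, $\widehat u\to\psi^{-1}$ uniformly near $\psi(\Gamma)$, in probability. Hence the image of the integration contour under $\widehat u$ is uniformly close to $\Gamma$. By (A.5),
$$\mathsf{Tr}(\widehat u-\Sigma_n)^{-1}=\frac{p-n+nz/\widehat u+\Delta_I(z)}{\widehat u}.$$
Cauchy's formula and Lemma A.2 complete the proof. □

**Proof of Theorem 3.1(b).** By Lemma B.1(a), choose $\Omega=\Omega_\delta$ with $\alpha_1:=h_\Omega(0)<\alpha$. Let $\Gamma$ be a level curve of $|\zeta|$ that surrounds the closure of $\mathcal B_{c,H}\cup J$. Then $\gamma_{c,H}<1$ on $\Gamma$, and this persists for all laws on $[0,b]$ within some distance $\rho$ of $H$. By passing to subsequences, Proposition 3.1 holds uniformly over $\mathcal P_n(H,\rho)$.

Since $|\zeta(0)|=R^{1-\alpha_1}$, the function $f$ in (3.1) satisfies
$$f(0)=1,\qquad\|f\|_J\le2p^{\alpha_1-1},\qquad\|f\|_\Omega\le Cp^{\alpha_1}.$$
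Hence $\widehat k_n-k(\Sigma_n)=O_P(p^{\alpha_1})$. The test rejects when $|\widehat k_n|\ge p^\alpha/2$. □

**Proof of Theorem 3.1(c).** For each $H$, the preceding proof gives a radius $\rho_H$ and an estimator with error $o_P(p^{\omega(c,H)+\varepsilon/2})$ on $\mathcal P_n(H,\rho_H)$. By Lemma B.1(c), we may shrink $\rho_H$ so that $\omega(c,\cdot)\ge\omega(c,H)-\varepsilon/2$ on that ball. Finitely many balls of radius $\rho_H/3$ cover the laws on $J$. Use the estimator attached to the first center $H$ that is within $\rho_H/2$ of $\widehat H_n$. □

**Proof of Theorem 4.1(b).** Take $\alpha_1\in(\omega(g),\alpha)$. The compact sets $\{h_{\Omega_\delta}\ge\alpha_1\}$ decrease to $\{h\ge\alpha_1\}$, so $g$ is analytic near one of them. For that $\Omega=\Omega_\delta$, the coefficients in (B.1) satisfy $|g_j|\le CR^{-(1-\alpha_1)j}$.

Let $f$ be the series truncated at the degree $N$ of (3.1). Then $\|f-g\|_J\le Cp^{\alpha_1-1}$ and $\|f\|_\Omega\le Cp^{\alpha_1}$. As above, $\widehat L_n(f)$ has error $O_P(p^{\alpha_1})$. □

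## Appendix D. Proof of Theorem 5.1

### D.1. A coupling in the eigenbasis

Under $Q_T$, we may write $Y_n=X\Theta$ with $X$ standard Gaussian. This matrix is invariant under rotations on both sides, so it suffices to compare the laws of the eigenvalues of $K_n$.

Insert the factors $W_l^{1/2}$ one at a time. Each insertion replaces the current $n\times n$ matrix $K$ by the sample covariance matrix of $m$ observations from $N(0,K)$. The eigenvalues of $K_n$ therefore have the law of $\Lambda_{L+1}$ in the following chain:

- $\Lambda_0:=T$.
- $\Lambda_1$ holds the $n$ non-null eigenvalues of $T^{1/2}X'XT^{1/2}/n$.
- For $1\le l\le L$, the matrix $\Lambda_{l+1}$ holds the eigenvalues of $\Lambda_l^{1/2}Z_l'Z_l\Lambda_l^{1/2}/m$, where $Z_l$ is an independent standard Gaussian $m\times n$ matrix.

Each $\Lambda_l$ with $l\ge1$ is diagonal with ordered entries. We use the same Gaussian matrices for all $s$.

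The eigenvalues are locally Lipschitz in $s$, and almost surely simple at each $s$. Put
$$D_l:=\partial_s\log\Lambda_l,\qquad w_l(z):=\mathsf{Tr}\,D_l\Lambda_l(\Lambda_l-z)^{-1}.$$
Let $S$ be the sample covariance matrix formed from $\Lambda_l$, with eigenvectors $\mathbf u_i$. Since $\dot S=(D_lS+SD_l)/2$,
$$(D_{l+1})_{ii}=\mathbf u_i'D_l\mathbf u_i,\qquad w_{l+1}(z)=\mathsf{Tr}(D_lSG),\qquad\|D_{l+1}\|_F\le\|D_l\|_F. \tag{D.1}$$

In the last step, the Fisher information for each log-variance is $m/2$. Consequently,
$$\mathsf{TV}\big(Q_{T(0)},Q_{T(s_n)}\big)\le\mathbb E\min\big\{1,\sqrt m\,\|\log\Lambda_L(s_n)-\log\Lambda_L(0)\|_F\big\}\le\sqrt m\int_0^{s_n}\mathbb E\|D_L\|_F\,ds. \tag{D.2}$$

### D.2. The chain has no isolated eigenvalues

**Lemma D.1.** *There are $r,c_1>0$ such that, for each $s$, each $1\le l\le L$ and all large $n$, the following holds with probability at least $1-e^{-c_1n}$. The spectrum of $\Lambda_l$ lies in $[r,1/r]$, and $\gamma_{\Lambda_l}>1$ at every point within distance $r$ of it.*

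**Proof.** Consider one step of the chain from a deterministic sequence $\Lambda$, with limiting ratio $c'$ and limiting e.d.f. $F$ supported in $(0,\infty)$. Suppose that $\mathsf{Supp}(F)$ and the spectra lie in a compact subset of $\mathcal B_{c',F}$. If $c'<1$, suppose also that the spectra are bounded away from zero. Let $F'$ be the limiting law of the non-null sample eigenvalues. By (F2) and (F3), all of these lie in any given neighborhood of $\mathsf{Supp}(F')\subset(0,\infty)$, with probability tending to one.

We claim that
$$\int(y-x)^{-2}dF'(y)=\infty\qquad\text{for every }x\in\mathsf{Supp}(F').$$
Suppose not, and let $u$ solve $\psi_{c',F}(u)=x+i\eta$ as in (F1). Then $u$ and $\operatorname{Im}u/\eta$ stay bounded as $\eta\downarrow0$. By (2.1), $\gamma_{c',F}(u)$ stays below a constant less than one, so $u$ stays away from $\mathsf{Supp}(F)$. Any limit point of $u$ is real and satisfies the criterion in (F2). Hence $x\notin\mathsf{Supp}(F')$, a contradiction.

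Thus $\mathsf{Supp}(F')\subset\mathcal B_{c'',F'}$ for every $c''>0$, and the step can be repeated. Starting from $H'$, this defines laws $F_1,\dots,F_L$.

Define the *defect* of $\Lambda_l$ as the larger of two quantities, both computed after taking square roots: the Lévy distance from its e.d.f. to $F_l$, and the largest distance from one of its entries to $\mathsf{Supp}(F_l)$. The one-step statement holds along every sequence. So for each $\kappa>0$ there is $\kappa'>0$ such that, for large $n$, a defect below $\kappa'$ at one level makes the conditional median of the next defect less than $\kappa/2$. At the first level, the median tends to zero uniformly in $s$.

Given a bounded previous level, the defect is an $O(n^{-1/2})$-Lipschitz function of the new Gaussian matrix. Gaussian concentration and induction show that it exceeds any fixed $\kappa$ with exponentially small probability. For small $\kappa$, lower semicontinuity of $\gamma$ gives the lemma. □

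### D.3. Contraction

Let $\eta:=n^{-\delta}$, where $\delta$ is small enough that $O_\eta(n^{-1/2})\to0$ and $O_\eta(1/n)=o(\eta)$. Condition on $(\Lambda_l,D_l)$. For $l\ge1$, assume that the conclusion of Lemma D.1 holds.

By (A.2) and (2.1), $\gamma_{\Lambda_l}(u(z))\le1$ for bounded $z$ with $\operatorname{Im}z\ge\eta$. The Cauchy–Schwarz inequality in (A.2) then gives $|u(z)|\le|z|+C$. We can therefore choose large constants $C_1\ge\dots\ge C_L$ such that $u$ maps $\mathcal D_{l+1}$ into $\mathcal D_l$, where
$$\mathcal D_l:=\{\operatorname{Im}z\ge\eta,\ |z|\le C_l\}\quad(l\ge1),\qquad\mathcal D_0:=\{\gamma_T\le1\}.$$
Define
$$x_l^2:=\mathbb E\|D_l\|_F^2,\qquad y_l^2:=\mathbb E\sup_{\mathcal D_l}|w_l|^2.$$
Then $x_0=\|\dot TT^{-1}\|_F$ and $y_0=v(s)$. By (D.1), for $l\ge1$ both $\|D_l\|_F$ and $\sup_{\mathcal D_l}|w_l|$ are always bounded by $x_0$ times a power of $n$. The exceptional events of Lemma D.1 thus contribute only exponentially small multiples of $x_0$.

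*Resolvent traces barely grow.* The function $w_{l+1}(z)-w_l(u(z))$ is analytic, and (A.1) bounds it in $L^2$ at each point. The mean-value inequality on discs of radius $\eta/2$ bounds its supremum at the cost of one more power of $\eta$. Hence
$$y_{l+1}\le y_l+O_\eta(x_0/\sqrt n). \tag{D.3}$$

*Everything else contracts.* Let $l\ge1$, and let $\sigma_i$ be the eigenvalues of $S$. With $z=x+i\eta$,
$$\frac\eta\pi\int_{\mathbb R}\mathsf{Tr}(GD_l\overline GD_l)\,dx=\sum_{i,j}(\mathbf u_i'D_l\mathbf u_j)^2\frac{4\eta^2}{(\sigma_i-\sigma_j)^2+4\eta^2}\ge\|D_{l+1}\|_F^2.$$
By (F3), there is a compact interval $I\subset(0,\infty)$ that contains all the $\sigma_i$ at a fixed distance from its endpoints, except with exponentially small probability. The part of the left side outside $I$ is then at most $C\eta\|D_l\|_F^2$.

On $I$, apply (A.3). There $|u/z|\le C$, and $|\lambda_j-u|\ge r$ by Lemma D.1. Splitting the error term by $2st\le s^2+t^2$ gives
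$$x_{l+1}^2\le C\eta\,x_l^2+O_\eta(y_l^2/n)+n^{-2}x_0^2. \tag{D.4}$$

Take $L:=\lceil2/\delta\rceil+1$, so that $\eta^{L-1}\le n^{-2}$. Iterating (D.3) and (D.4) yields
$$n\,x_L^2\le C\eta^{-C_*}\big(y_0^2+x_0^2/n\big).$$
The constant $C$ depends on $L$ and $M$, but the exponent $C_*$ is absolute, because the errors in (D.3) add rather than multiply. Choose $\delta<\varepsilon/C_*$ and substitute into (D.2). □

## Appendix E. Lower bounds

### E.1. Steering the eigenvalues

Let $(H',J',\Omega)$ be as in Lemma B.1(b), with $H'$ within $\rho/2$ of $H$. Choose $r>0$ so that the closed $4r$-neighborhood of $\Omega$ lies in $\mathcal B_{c,H'}$. Along any path whose e.d.f. converges uniformly to $H'$, for large $n$,
$$\gamma_{T(s)}(u)\le1\quad\Longrightarrow\quad\operatorname{dist}(u,\Omega)\ge4r. \tag{E.1}$$

By Bernstein's approximation theorem, there are a degree $N_1=\lceil C_r\log p\rceil$ and a complex neighborhood $\mathcal N$ of $J'$, depending on $r$, with the following property. For every $u$ at distance at least $r$ from $J'$, the function $t\mapsto1/(u-t)$ is within $p^{-3}$ of a polynomial of degree $N_1$ on $\mathcal N$.

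**Lemma E.1.** *Let $p/2\le q\le p$, and let $\tau_1,\dots,\tau_q$ be within $N_1^{-4}$ of the $(j/q)$-quantiles of $H'$. Let $\ell$ be a real linear functional on polynomials of degree at most $N_1$, with $|\ell(P)|\le A\|P\|_{J'}$. Then there are real weights $\pi_j$, smooth in $\tau$ and linear in $\ell$, such that*
$$\sum_j\pi_jP(\tau_j)=\ell(P)\ \text{ for all such }P,\qquad\max_j|\pi_j|\le CAN_1^2/p.$$

**Proof.** By Markov's inequality for polynomials, $|P|\ge\|P\|_{J'}/2$ on a subinterval of length of order $N_1^{-2}$. That subinterval contains at least $p/(CN_1^2)$ of the $\tau_j$. Hence
$$\|P\|_{J'}^2\le CN_1^2p^{-1}\sum_jP(\tau_j)^2.$$
So there is a unique polynomial $P_\ell$ of degree at most $N_1$ with $\sum_jP_\ell(\tau_j)P(\tau_j)=\ell(P)$ for all $P$. Taking $P=P_\ell$ gives $\|P_\ell\|_{J'}\le CAN_1^2/p$.

A polynomial of degree $N_1$ grows by at most a constant factor within distance $N_1^{-4}$ of $J'$. Set $\pi_j:=P_\ell(\tau_j)$. □

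### E.2. Proof of Theorem 3.1(a)

Choose the data of Section E.1 so that $\omega':=h_\Omega(0)>\alpha$. Then $h_\Omega\ge\omega'$ on $[0,a']$.

*Imitating one eigenvalue by many.* Let $t\in[0,a']$, and let $f$ be bounded and analytic on $\Omega$. The two-constants theorem, which is the maximum principle applied to $\log|f|$, gives
$$|f(t)|\le\|f\|_{J'}^{\omega'}\|f\|_\Omega^{1-\omega'}\le p^{1-\omega'}\|f\|_{J'}+p^{-\omega'}\|f\|_\Omega.$$
Apply the Hahn–Banach theorem in $C(J')\oplus H^\infty(\Omega)$, normed by the right side. It yields a measure $\mu_t$ on $J'$ such that, for all such $f$,
$$\|\mu_t\|\le p^{1-\omega'},\qquad\Big|f(t)-\int f\,d\mu_t\Big|\le Cp^{-\omega'}\|f\|_\Omega. \tag{E.2}$$
By symmetry of $\Omega$, we may take $\mu_t$ real. By rounding $t$ to a grid of mesh $1/p$, we may take it piecewise constant in $t$.

*The path.* Let $k:=\lceil p^\alpha\rceil$ and $s_n:=10\log n$. Place $k$ eigenvalues at $t(s):=a'e^{-s}$. Start the other $p-k$ at the quantiles of $H'$, and move them according to
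$$\dot\tau_j=k\,t(s)\,\pi_j,$$
where the $\pi_j$ are the weights of Lemma E.1 for integration against $\mu_{t(s)}$. Each of these eigenvalues travels at most $CN_1^2p^{\alpha-\omega'}=o(N_1^{-4})$. The differential equation therefore has a solution on all of $[0,s_n]$, and the hypotheses of Theorem 5.1 hold.

For $f(t)=1/(u-t)$, the sum that defines $v(s)$ equals
$$k\,t(s)\Big[\sum_j\pi_jf(\tau_j)-f(t(s))\Big].$$
By (E.1), (E.2) and polynomial approximation,
$$v(s)\le Cp^{\alpha-\omega'},\qquad\frac{\|\dot TT^{-1}\|_F}{\sqrt n}\le Cp^{(\alpha-1)/2}+CN_1^2p^{\alpha-\omega'}.$$
Taking $\varepsilon<\min\{\omega'-\alpha,(1-\alpha)/2\}$ in Theorem 5.1 gives $\mathsf{TV}(Q_{T(0)},Q_{T(s_n)})\to0$.

*Reaching zero.* Let $T^*$ be $T(s_n)$ with its $k$ smallest entries set to zero. By (F3), this changes $\log\Lambda_1$ by $O_P(n^{-9})$ in Frobenius norm. By (D.1), the later steps of the chain do not increase that distance. The first inequality in (D.2) gives $\mathsf{TV}(Q_{T(s_n)},Q_{T^*})\to0$.

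Finally, choose $M$ so large that the priors (5.1) for $T(0)$ and $T^*$ both give $\mathcal P_n(H,\rho)$ probability tending to one. The first prior has no null eigenvalue, and the second has $k$. Since the marginal laws of the data merge in total variation, $\mathcal R_n\to1$. □

### E.3. Proof of Theorem 4.1(a)

*A large coefficient.* Take $\alpha<\alpha_1<\alpha_2<\omega(g)$. Let $U$ be an open rectangle around $J$, symmetric about the real axis, on which $g$ is analytic. Apply Lemma B.1(b) to obtain $h_\Omega>\alpha_1$ on the compact set $\{h\ge\alpha_2\}\setminus U$. We claim that the coefficients (B.1) of $g'$ satisfy
$$\limsup_N|(g')_N|^{1/N}\ge R^{-(1-\alpha_1)}. \tag{E.3}$$
Otherwise the series would extend $g'$, and hence $g$, to $V:=\{h_\Omega>\alpha_1\}$. Both $V$ and $U\cap V$ are vertically convex and meet the real line in an interval, so both are simply connected. Thus $g$ would extend to $U\cup V\supset\{h\ge\alpha_2\}$, contradicting $\alpha_2<\omega(g)$.

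Fix $\varepsilon<(\alpha_1-\alpha)/4$, and take $L$ from Theorem 5.1. By (E.3), along a subsequence of sample sizes there are integers $N$ with
$$R^N\asymp p,\qquad|(g')_N|\ge p^{\alpha_1-1-\varepsilon}. \tag{E.4}$$

*The functional under the prior.* Shrink $r$ so that the closed $4r$-neighborhood of $J'$ lies in $U\cap\{\operatorname{Re}u>0\}$. Let $\Gamma_\kappa$ and $\Gamma_r$ be the curves at distances $\kappa$ and $r$ from $J'$, where $\kappa\ll r$ is chosen below. For a matrix $T$ with spectrum within $\kappa/2$ of $J'$, define
$$\varphi_T(u):=\mathsf{Tr}\,T(u-T)^{-1},\qquad\chi_T(u):=u\big(1+\varphi_T(u)/m\big)^L.$$
For $M$ large, $|\chi_T(u)-u|\le\kappa/2$ on and outside $\Gamma_\kappa$.

In (5.1), the spectrum of $\Sigma_n$ arises from $T$ through $L$ sampling steps in dimension $p$. Call the successive matrices $T_0=T,\dots,T_L$. For $M$ large, all their spectra stay within $\kappa$ of $J'$, with probability tending to one. Lemma A.2 and (A.5), applied conditionally at each step, give
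$$\varphi_{T_{l+1}}(z)=\varphi_{T_l}\Big(\frac z{1+\varphi_{T_{l+1}}(z)/m}\Big)+O_P(1),$$
uniformly for $r/2\le\operatorname{dist}(z,J')\le2r$.

The functions $\varphi_{T_l}/m$ have bounded derivatives near this region. Iterating, the point $u_1:=z(1+\varphi_{T_L}(z)/m)^{-L}$ satisfies
$$\varphi_T(u_1)=\varphi_{T_L}(z)+O_P(1),\qquad\chi_T(u_1)=z+O_P(1/n).$$
Since $\chi_T$ is close to the identity, it follows that $\varphi_{T_L}(\chi_T(u))=\varphi_T(u)+O_P(1)$ uniformly on $\Gamma_r$. Cauchy's formula now gives
$$\mathsf{Tr}\,g(\Sigma_n)=\Phi(T)+O_P(1),\qquad\Phi(T):=\frac1{2\pi i}\oint_{\Gamma_r}g(\chi_T)\,\varphi_T\,d\log\chi_T. \tag{E.5}$$

Along a path $T(s)$, note that $\log\chi_T-\log u$ is a function of $\varphi_T$ alone, and that $\dot\varphi_T/u=\sum_j\dot\tau_j/(u-\tau_j)^2$. Two integrations by parts give
$$\dot\Phi=\frac1{2\pi i}\oint_{\Gamma_r}g(\chi_T)\,\dot\varphi_T\,\frac{du}u=\frac1{2\pi i}\oint_{\Gamma_r}g'(\chi_T)\,\chi_T'\sum_j\frac{\dot\tau_j}{u-\tau_j}\,du. \tag{E.6}$$

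*The path.* Let $\Psi(z):=\int(z-t)^{-1}d\nu_N(t)$. By (B.1), $|\Psi(z)|\le R^{-N}/\operatorname{dist}(z,\Omega)$ outside $\overline\Omega$. Define the real functional
$$\ell_T(f):=\frac1{2\pi i}\oint_{\Gamma_\kappa}f(u)\,\Psi(\chi_T(u))\,du.$$
For $u$ outside $\Gamma_\kappa$, Cauchy's formula gives $\ell_T(1/(u-\cdot))=\Psi(\chi_T(u))$.

A polynomial $P$ of degree $N_1$ is bounded on $\Gamma_\kappa$ by $e^{C\sqrt\kappa N_1}\|P\|_{J'}$. Choose $\kappa$ so small that $\Gamma_\kappa\subset\mathcal N$ and that Lemma E.1 applies to $\ell_T$ with $A=p^\varepsilon$. Then choose $M$.

Start all $p$ eigenvalues at the quantiles of $H'$, and set $\dot\tau_j:=p^{1-3\varepsilon}\pi_j$ for $0\le s\le1$. The speeds are at most $CN_1^2p^{-2\varepsilon}$, so the path exists. At distance at least $r$ from $J'$,
$$\sum_j\frac{\dot\tau_j}{u-\tau_j}=p^{1-3\varepsilon}\big[\Psi(\chi_T(u))+O(p^{-2})\big].$$
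By (E.1) and (E.4), $v(s)\le Cp^{-3\varepsilon}$. Theorem 5.1 therefore gives $\mathsf{TV}(Q_{T(0)},Q_{T(1)})\to0$.

On the other hand, (E.6) gives $\dot\Phi=p^{1-3\varepsilon}[(g')_N+O(p^{-2})]$. Hence
$$|\Phi(T(1))-\Phi(T(0))|\ge\tfrac12p^{\alpha_1-4\varepsilon}\gg p^\alpha.$$
By (E.5), an estimator with error at most $p^\alpha$ would distinguish the two priors. For $M$ large, both priors concentrate on $\mathcal P_n^+(H,\rho)$. So $e_n(\alpha,\rho)\ge1/2-o(1)$ along the subsequence. □

### E.4. Proof of Theorem 4.1(c)

By Lemma B.1(a), $h$ is nondecreasing on $(-\infty,a]$. The set $\{h\ge\alpha\}$ therefore avoids $(-\infty,0]$ when $\alpha>\omega$, and contains $[0,b]$ otherwise. This proves $\omega(g)=\omega$.

Choose $\Omega$ with $h_\Omega(0)>\alpha_1$, and put $\zeta_0:=\zeta(0)$. As a function of $\zeta$, the derivative $g'$ equals $(1-\zeta/\zeta_0)^{\beta-1}$ times a factor that is analytic and non-vanishing on the annulus. For the logarithm, take $\beta=0$. Darboux's method gives
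$$|(g')_N|\asymp N^{-\beta}|\zeta_0|^{-N}.$$
Thus (E.4) holds for all large $n$, and the argument of Section E.3 applies to the whole sequence. □

## Appendix F. Proofs of the corollaries

**Proof of Corollary 3.1.** For the point mass $H=\delta_b$, the blind zone is the disc $|u-b|<b\sqrt c$. If $u$ lies outside the closed disc and $0\le t\le b$, then
$$|u-t|>b\sqrt c-(b-t)\ge t\sqrt c.$$
So the contour chosen for $\delta_b$ in Appendix C has $\gamma_{c,H}<1$ for every law $H$ on $[0,b]$. The upper bound with exponent $\omega(c,\delta_b)$ therefore holds globally, and Theorem 3.1(a) matches it.

The map $x=(b-u)/(b\sqrt c)$ sends the disc to the unit disc, $J$ to $[0,r_*]$, and the origin to $1/\sqrt c$. Odd reflection in the unit circle extends $h$ to the complement of $[0,r_*]\cup[1/r_*,\infty)$, with boundary values $1$ and $-1$. The Schwarz–Christoffel integral of $[x(x-r_*)(1-r_*x)]^{-1/2}$ maps the upper half-plane to a rectangle whose vertical sides are these two slits. Hence $h$ is an affine function of its real part. Normalizing by $h=1$ at $x=r_*$ and $h=0$ at $x=1$ gives $\omega(c,\delta_b)=\omega_*$. □

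**Proof of Corollary 4.1.** By (F3), Lemma A.2 applies on a small disc around $z=0$. At that point, $SG$ extends to $I-P_0$, and $u_0:=\widehat u(0)=-n/\mathsf{Tr}\,K_n^{-1}$. Taking $D=\Sigma_n^{-1}$ and then $D=I$ gives
$$\mathsf{Tr}\big(\Sigma_n^{-1}(I-P_0)\big)=\mathsf{Tr}(\Sigma_n-u_0)^{-1}+O_P(1),\qquad n=p+u_0\,\mathsf{Tr}(\Sigma_n-u_0)^{-1}+O_P(1).$$
These two identities imply (4.1).

We have $\overline d_0\in[a,b]$, and $x-1-\log x\sim(x-1)^2/2$ near one. Up to constants, a null-space excess of $p^{-2(1-\alpha)}$ is therefore equivalent to estimating $\mathsf{Tr}\,\Sigma_n^{-1}$ within $p^\alpha$. Both claims follow from Theorem 4.1 with $g(t)=1/t$, applied at an exponent strictly between $\alpha$ and $\omega$. □
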